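\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}

\title{Implicit bias of SGD in linear DNNs at intermediate times:\\ Jump times and recovery of the true rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SGD with a small learning rate $\eta$ on an $L_2$-regularized Deep Linear Network (DLN) of depth $L\ge3$ can lose rank but never regain it. Whether this helps depends on when the jumps happen. We determine the jump times for noisy data. In least squares regression with gradient noise of variance $\nu$, a small singular value $\sigma$ of the fitted matrix survives for $\exp(\Theta(\sigma^{2/L}/\nu\eta))$ steps. The constants depend neither on the ridge parameter nor on the dimension. As a result, SGD at time $t$ minimizes the training error plus a \emph{rank penalty} of order $(\nu\eta\log t)^L$. It abandons the global minimum, which fits the noise, and attains the minimax rate for low-rank regression, however small the ridge. We also give explicit time windows in which SGD has exactly the true rank, for general convex losses and, locally, for noisy matrix completion.
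\end{abstract}

\section{Introduction}

A wide enough DLN $A_\theta=W_L\cdots W_1$ can represent every matrix, so the rank of the learned matrix is decided by training. Wang and Jacot \cite{WJ} found that for $L\ge3$, Stochastic Gradient Descent (SGD) with a ridge $\lambda>0$ lowers the rank irreversibly. There are nested sets $B_k$ of networks of approximate rank at most $k$, which SGD can enter but cannot leave.

In their matrix completion setting, this process ends at rank one or less, which is usually too low. Any benefit is therefore transient, and they single out intermediate times as the regime to understand. This raises three questions:
\begin{enumerate}
\item How long does each jump take? The argument of \cite{WJ} gives the upper bound $\exp(\tilde O(1/\lambda\eta))$ for all ranks alike, and no lower bound.
\item Is there a period in which the spurious directions are gone and the true ones remain?
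\item What does SGD compute at a given time, and how well does it generalize?
\end{enumerate}
We answer these questions for noisy data, where overestimating the rank means fitting the noise.

\subsection{Contributions}

For least squares problems, we prove matching upper and lower bounds on the logarithm of the jump times (Theorem \ref{thm:law}). A component with singular value $\sigma$ lowers the training error by $\sigma^2/2$, but its lifetime is governed by its representation cost, which is of order $\sigma^{2/L}$. The ridge makes the jumps permanent, and does not affect the order of the exponent.

This identifies the implicit bias at intermediate times: SGD is a hard thresholding estimator whose threshold grows with $\log t$. We deduce that it reaches the minimax rate from initializations where gradient flow overfits (Corollary \ref{cor:stat}). We then prove that a window of true rank exists for general convex losses (Theorem \ref{thm:convex}) and for matrix completion with missing entries (Theorem \ref{thm:mc}).

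All results concern discrete SGD on a fixed finite dataset. The upper bounds come from a different mechanism than that of \cite{WJ}: the noise reverses the sign of a component, and the training error then removes it. The main lower bound comes from a dimension-free drift inequality for a rank-constrained Moreau envelope of the loss.

\subsection{Related Works}

The absorbing sets are due to \cite{WJ}. SGD noise is known to favor sparsity in diagonal networks \cite{Pesme,LWA}. In diffusion models of linear networks, it collapses small singular values and can improve generalization \cite{Chen}, and it decreases the determinant \cite{Varre}. With injected label noise, two-layer networks recover low-rank matrices from exact measurements \cite{SS}. These effects come from a drift induced by the noise. The effect studied here consists of rare jumps out of local minima.

For deep networks, \cite{Corlouer} derives a diffusion for each singular value under the assumption that the singular vectors stay aligned with the target, which rules out our mechanism. Arrhenius scaling of rank transitions is observed in \cite{Ersoy} and interpreted through a Langevin model. That the shape of the noise changes escape rates is a theme of \cite{Xie,Mori}.

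Our probabilistic arguments follow the ideas of Freidlin and Wentzell \cite{FW}, developed for SGD in \cite{Az1,Az2}. Those two works take the noise to be nondegenerate in parameter space, which excludes absorbing sets, and they express the exponents through variational problems. Our main task is to estimate such exponents. The Moreau envelope was used as a potential for stochastic methods in \cite{DD}, to prove convergence rates. The rank-penalized estimator that SGD turns out to compute was analyzed in \cite{BSW}.

\section{Setup}

Let $\theta=(W_1,\dots,W_L)$ with $L\ge3$ and $A_\theta=W_L\cdots W_1\in\mathbb R^{d_{out}\times d_{in}}$. All widths are at least $d=\min\{d_{in},d_{out}\}$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\sigma_j(A)$ for the $j$-th largest singular value. We train on
\[
\cL_\lambda(\theta)=C(A_\theta)+\frac\lambda2\|\theta\|^2,\qquad C=\frac1N\sum_{i=1}^N\ell_i,
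\]
where the $\ell_i$ are nonnegative, convex and real analytic.

\subsection{Representation Cost}

The parameters are \emph{balanced} if $W_\ell W_\ell^T=W_{\ell+1}^TW_{\ell+1}$ for all $\ell$. Every layer then has the singular values $\sigma_j(A_\theta)^{1/L}$. Balanced parameters have the least norm among those representing a given matrix \cite{Dai}. Thus
\[
\cL_\lambda(\theta)\ge C_\lambda(A_\theta),\qquad C_\lambda(A):=C(A)+\frac{\lambda L}2\sum_j\sigma_j(A)^{2/L},
\]
with equality for balanced $\theta$.

\subsection{Stochastic Gradient Descent}

With independent uniform indices $i_t$, the update is
\[
\theta_{t+1}=(1-\eta\lambda)\theta_t-\eta\nabla_\theta\,\ell_{i_t}(A_{\theta_t}).
\]
The sets $B_0\subset\dots\subset B_d$ consist of bounded, nearly balanced parameters for which $\sum_{j>k}\sigma_j(W_1)^2$ is below a threshold of size at most $\lambda$. They are defined in Lemma \ref{lem:absorb}, and SGD never leaves them when $\eta$ is small. The \emph{jump time} $T_k$ is the first time in $B_{k-1}$.

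\subsection{Noisy Data}

Let $\xi_i(A)=\nabla\ell_i(A)-\nabla C(A)$, and let $\Cov(A)$ be its covariance for uniform $i$. Except for matrix completion, we assume the following.

\begin{ass}\label{ass}
We have $d_{in}\ne d_{out}$, and $C$ has a minimizer $Y$ of rank $d$. There are $\kappa\ge1$ and $\nu,\rho>0$ such that, whenever $\|A-Y\|_\op\le\rho$,
\[
\kappa^{-1}\preceq\nabla^2C(A)\preceq\kappa,\qquad \kappa^{-1}\nu\preceq\Cov(A)\preceq\kappa\nu,\qquad\max_i\|\xi_i(A)\|\le\nu/\rho .
\]
Unregularized gradient flow (GF) from $\theta_0$ converges to a global minimum.
\end{ass}

Such $\kappa,\nu,\rho$ exist as soon as $\nabla^2C(Y)$ and $\Cov(Y)$ are positive definite. The condition on $\theta_0$ is the one that \cite{WJ} uses to avoid rank-underestimating minima.

We measure time by $\tau=\nu\eta\log t$, and put $t(\tau)=\lceil e^{\tau/\nu\eta}\rceil$. We call $\tau>0$ \emph{admissible} if
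\[
\tau\,\bigl(\tau+\|Y\|_\op^{2/L}\bigr)^{L-1}\le c\rho^2,
\]
where $c$ is the small constant of the theorem at hand. Up to such times, SGD will stay in the region covered by the assumption.

\section{Main Results}

In Sections \ref{sec:law} and \ref{sec:true}, \emph{with high probability} (w.h.p.) means the following: for every small enough $\lambda>0$, the probability tends to $1$ as $\eta\to0$.

\subsection{Jump Times and the Implicit Rank Penalty}\label{sec:law}

A \emph{least squares} problem is one with $C(A)=C(Y)+\frac12\|(A-Y)\Sigma^{1/2}\|^2$. The main example is $\ell_i(A)=\frac12\|Ax_i-y_i\|^2$, with $\Sigma=\frac1N\sum_ix_ix_i^T$. Write $Y\Sigma^{1/2}=\sum_j\sigma_ju_jv_j^T$, and suppose that $\sigma_1>\dots>\sigma_d$, which holds generically. Set $\sigma_0=\infty$ and $\sigma_{d+1}=0$. The best fit of rank at most $k$ is
\[
Y_k=\sum_{j\le k}\sigma_ju_jv_j^T\Sigma^{-1/2}.
\]

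\begin{thm}\label{thm:law}
Consider a least squares problem satisfying Assumption \ref{ass}. There are $c,K>0$, depending only on $L$ and $\kappa$, such that the following hold.
\begin{enumerate}
\item If $\sigma_k^{2/L}$ is admissible, then w.h.p.
\[
\exp\Bigl(\frac{c\,\sigma_k^{2/L}}{\nu\eta}\Bigr)\le T_k\le\exp\Bigl(\frac{K\sigma_k^{2/L}}{\nu\eta}\Bigr).
\]
\item If $\tau$ is admissible and $\epsilon>0$, then w.h.p. there is a $k$ with
\[
\|A_{\theta_{t(\tau)}}-Y_k\|\le\epsilon\qquad\text{and}\qquad c\,\sigma_{k+1}^{2/L}\le\tau\le K\sigma_k^{2/L}.
\]
\end{enumerate}
\end{thm}

The matrix $Y_k$ minimizes $C+\alpha\Rank$ for every $\alpha\in[\sigma_{k+1}^2/2,\sigma_k^2/2]$. The second statement therefore says that SGD at time $t$ is close to a solution of
\[
\min_A\ C(A)+\alpha\Rank A\qquad\text{for some }\alpha\asymp(\nu\eta\log t)^L .
\]
The constants depend on neither the gaps between the $\sigma_j$ nor the ratio $\sigma_1/\sigma_k$.

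\begin{proof}
(sketch) (1) A run of atypical samples acts as an extra force $h$ on the matrix, and has probability about $\exp(-\int\|h\|^2/\nu\eta)$. A force of size $\sigma=\sigma_k$ can turn the $k$-th component around in GF time $\sigma^{2/L-2}$, so that $\int\|h\|^2\asymp\sigma^{2/L}$. The reversed component increases the training error, and it shrinks to zero. This takes a time that diverges as $\lambda\to0$, but the force needed to keep the other components in place has total energy $O(\sigma^{2/L})$.

(2) For the lower bound, the loss itself is a poor Lyapunov function, because its fluctuations are dominated by the largest singular values. We use its Moreau envelope instead, at the time scale $\sigma^{2/L-2}$. The envelope behaves like the loss in slow directions and like a squared parameter distance in fast ones. Its exponential is a supermartingale away from finitely many levels, and losing the component requires raising it by an amount of order $\sigma^{2/L}$.
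\end{proof}

\subsection{Recovering the True Rank}\label{sec:true}

Let $y_i=A^*x_i+\zeta_i$, where $\Rank A^*=r^*\ge1$ and the $\zeta_i\sim\mathcal N(0,\nu I)$ are independent. The inputs are deterministic, and the eigenvalues of $\Sigma$ lie in $[2/\kappa,\kappa/2]$. We let $N\to\infty$ with the dimensions fixed. The inputs and $A^*$ may depend on $N$, but stay bounded. Put $\bar\sigma^2=\nu(d_{in}+d_{out})/N$.

\begin{cor}\label{cor:stat}
Let $d_{in}\ne d_{out}$. With probability at least $1-e^{-(d_{in}+d_{out})/2}-o(1)$ over the data, the following holds, with $\rho$ of order $(\log N)^{-1/2}$, for every $\theta_0$ from which unregularized GF converges to a global minimum. For $\tau=K\bar\sigma^{2/L}$, w.h.p.
\[
\|A_{\theta_{t(\tau)}}-A^*\|^2\le K'\,\frac{\nu\,r^*(d_{in}+d_{out})}N .
\]
Moreover, for every $\epsilon>0$ and every admissible $\tau$ with $K\bar\sigma^{2/L}\le\tau\le c\,\sigma_{r^*}(A^*)^{2/L}$, w.h.p. $\|A_{\theta_{t(\tau)}}-Y_{r^*}\|\le\epsilon$. The constants $c,K,K'$ depend only on $L$ and $\kappa$.
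\end{cor}

This is the minimax rate over matrices of rank $r^*$ \cite{CP}, and the stopping time does not depend on $r^*$. From the same initialization, GF with a small ridge ends near $Y$, whose mean squared error is of order $\nu d_{in}d_{out}/N$. The global minimizers of $\cL_\lambda$ also represent matrices near $Y$. SGD generalizes better because it moves to minima of \emph{higher} loss.

The window does not depend on the least squares structure.

\begin{thm}\label{thm:convex}
Consider any losses satisfying Assumption \ref{ass}. There are $c,K>0$, depending only on $L,\kappa,d$, such that the following holds. Let $1\le r<d$, and let $\tau$ be admissible with
\[
K\sigma_{r+1}(Y)^{2/L}\le\tau\le c\,\sigma_r(Y)^{2/L}.
\]
Then w.h.p. $\theta_{t(\tau)}\in B_r\setminus B_{r-1}$ and $\|A_{\theta_{t(\tau)}}-Y\|\le K\sigma_{r+1}(Y)$.
\end{thm}

This applies, for example, to multinomial logistic regression with a reference class and to weighted low-rank approximation. Suppose $Y$ estimates a fixed matrix of rank $r$ with error $O(N^{-1/2})$, and $\kappa,\nu,\rho$ stay of order one. The window is then $N^{-1/L}\lesssim\eta\log t\lesssim1$.

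\subsection{Matrix Completion}

With missing entries, the Hessian and the covariance are both singular, and a separate argument is needed. Fix $A^*$ of rank $r^*\ge1$ and a set $I$ of observed entries, with coordinate projection $P_I$. Let $\cT$ be the tangent space at $A^*$ to the matrices of rank $r^*$. We assume only that $P_I$ is injective on $\cT$ and that $|I|>\dim\cT$. Thus $|I|$ may exceed the number of degrees of freedom by just one.

Each entry in $I$ is measured $n$ times, with i.i.d.\ bounded centered noise of positive variance. A measurement $y$ of the entry $(i,j)$ has loss $\frac{|I|}2(A_{ij}-y)^2$.

\begin{thm}\label{thm:mc}
Let $\lambda=n^{-a}$ with $1-\frac1L<a<1-\frac1{2L}$, and let $\frac a{2L-1}<b_2<b_1<1-a$. The following hold with probability tending to $1$ over the data as $n\to\infty$.
\begin{enumerate}
\item $\cL_\lambda$ has a balanced local minimum of rank larger than $r^*$ with $\|A_\theta-A^*\|\le n^{-1/4}$.
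\item Start SGD from any balanced $\theta_0$ with $\|A_{\theta_0}-A^*\|\le n^{-1/4}$, for instance from that minimum. With probability tending to $1$ as $\eta\to0$, for all $t$ with $n^{-b_1}\le\eta\log t\le n^{-b_2}$,
\[
\theta_t\in B_{r^*}\setminus B_{r^*-1}\qquad\text{and}\qquad\|A_{\theta_t}-A^*\|=O(\lambda^{1/(4L-2)}).
\]
\end{enumerate}
\end{thm}

Our results have some limitations. As in \cite{WJ}, the learning rate is small in terms of $\lambda$, and we do not quantify how small. The times are exponential in $1/\eta$, which Theorem \ref{thm:law} shows to be unavoidable in this regime. Assumption \ref{ass} requires $N>d_{in}d_{out}$. The condition $d_{in}\ne d_{out}$ is used only to reverse components of a matrix of full rank. For square matrices, the conserved sign of the determinant can prevent this, as in \cite{RC}. Finally, Theorem \ref{thm:mc} is local and needs noise, so completion from exact entries remains open.

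\section{Conclusion}

On noisy data, the one-way jumps of SGD are ordered by the size of the singular values that they remove. Training time then acts as a regularization parameter, through a rank penalty of order $(\nu\eta\log t)^L$. This confirms, in the settings above, the suggestion of \cite{WJ} that a suitable training time selects the true rank. In regression, the resulting estimator has the optimal rate.

\newpage
\appendix

\noindent The proofs are arranged as follows.
\begin{itemize}
\item Section \ref{app:pre} defines the absorbing sets and relates waiting times to control costs.
\item Section \ref{app:land} reduces control problems to local minima of fixed rank.
\item Sections \ref{app:kill} and \ref{app:keep} contain the two main estimates.
\item Section \ref{app:main} proves Theorems \ref{thm:law} and \ref{thm:convex} and Corollary \ref{cor:stat}.
\item Section \ref{app:mc} proves Theorem \ref{thm:mc}.
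\end{itemize}
The constants $c,K$ may change from line to line. We write $J=J_\theta$ for the differential of $\theta\mapsto A_\theta$, and $P_A$ for the projection onto the tangent space at $A$ to the matrices of the same rank. We use that a real analytic function has finitely many critical values on a compact set \cite{Sou}.

\section{Preliminaries}\label{app:pre}

\subsection{Absorbing Sets}

We give a short proof of the closedness result of \cite{WJ} for our losses. Let $R^2=(1+2L\max_i\ell_i(0))/\lambda$, so that $\|\theta_0\|<R$ for small $\lambda$. Let $\cM_k$ be the compact set of balanced $\theta$ with $\|\theta\|\le R$ and $\Rank A_\theta\le k$. Put
\[
D(\theta)=\max_\ell\|W_\ell W_\ell^T-W_{\ell+1}^TW_{\ell+1}\|,\qquad F_k(\theta)=\sum_{j>k}\sigma_j(W_1)^2 .
\]
Let $\Gamma=1+\max_{i,\|\theta\|\le R}\|\nabla\ell_i(A_\theta)\|$ and $z_0=\min\{\lambda,(\lambda/2\Gamma)^{2/(L-2)}\}$.

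\begin{lem}\label{lem:absorb}
For each $z\in(0,z_0]$ there is $z'\in(0,z]$ such that the open sets
\[
B_k(z)=\{\|\theta\|<R,\ F_k<z,\ D<z'\},\qquad B_k:=B_k(z_0),
\]
have the following properties for small $\eta$ and every sequence of samples. SGD never leaves $B_k(z)$, and from $B_k$ it enters $B_k(z)$ within $\eta^{-2}$ steps.
\end{lem}

\begin{proof}
Let $\theta^+$ be the next iterate. We have $J\theta=LA_\theta$, and $\langle\nabla\ell_i(A),A\rangle\ge-\ell_i(0)$ by convexity. Hence
\[
\|\theta^+\|^2\le(1-2\eta\lambda)\|\theta\|^2+\eta\lambda R^2+O(\eta^2),
\]
and the ball is invariant. The first order gradient terms cancel in $W_\ell W_\ell^T-W_{\ell+1}^TW_{\ell+1}$, so $D(\theta^+)\le(1-\eta\lambda)^2D(\theta)+O(\eta^2)$.

Next, $F_k=\min_P\|W_1P\|^2$ over orthogonal projections of corank $k$. With the minimizer $P$ at $\theta$,
\[
F_k(\theta^+)\le F_k-2\eta\bigl(\lambda F_k+\langle\nabla\ell_i(A_\theta),A_\theta P\rangle\bigr)+O(\eta^2).
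\]
Since $A_\theta^TA_\theta=(W_1^TW_1)^L+O(D)$, we have $\|A_\theta P\|\le F_k^{L/2}+O(\sqrt D)$. For $F_k\le z_0$, this gives $F_k(\theta^+)\le(1-\eta\lambda)F_k+O(\eta\sqrt D+\eta^2)$. Both claims follow from these recursions.
\end{proof}

By compactness, every neighborhood of $\cM_k$ contains $B_k(z)$ for small $z$.

\subsection{Reweighted Flows}

For a piecewise continuous path $q(t)$ of probability vectors, consider the flow and its \emph{cost}
\[
\dot\theta=-J_\theta^*\sum_iq_i\nabla\ell_i(A_\theta)-\lambda\theta,\qquad\int\sum_iq_i\log(Nq_i)\,dt .
\]
GF has cost zero. By the computations above, these flows preserve $\cM_d$ and satisfy $|\dot F_k|=O(F_k)$ on it, so they also preserve the rank.

For an open set $\cO$, let $\cV(\theta,\cO)$ be the infimum of the costs of flows that go from $\theta$ to $\cO$ in finite time. It is upper semicontinuous in $\theta$, because the same $q$ works for nearby starting points.

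\begin{lem}\label{lem:steer}
Suppose $\cV(\cdot,\cO)\le b$ on $\cM_k$, with $b>0$. For small $\eta$, SGD started anywhere in $B_k$ visits $\cO$ at some time $1\le t\le e^{3b/\eta}$, except with probability $\exp(-e^{b/2\eta})$.
\end{lem}

\begin{proof}
Fix $\theta\in\cM_k$ and a path $q$ on $[0,T]$ that leads to $\cO$ at cost less than $3b/2$. Draw $i_t$ from $q(\eta t)$ instead of the uniform law. By the inequalities of Doob and Gronwall, the iterates follow the flow with probability $1-o(1)$. They therefore reach $\cO$, uniformly over starting points near $\theta$.

The log-likelihood ratio $\sum_t\log(Nq_{i_t}(\eta t))$ has $O(1/\eta)$ independent terms of bounded variance. It is thus at most $7b/4\eta$ with probability $1-o(1)$. Under uniform sampling, $\cO$ is therefore reached within $T/\eta$ steps with probability at least $e^{-2b/\eta}$.

Finitely many such neighborhoods cover $\cM_k$, hence some $B_k(z)$. SGD enters $B_k(z)$ and stays there, so the attempt can be repeated every $O(1/\eta)$ steps.
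\end{proof}

\subsection{Forces}

Given a matrix $h$, take $q_i=\frac1N(1-\langle\xi_i(A),\Cov(A)^{-1}h\rangle)$. Under Assumption \ref{ass}, this is a probability vector if $\|A-Y\|_\op\le\rho$ and $\|h\|\le\rho/\kappa$. It satisfies $\sum_iq_i\nabla\ell_i=\nabla C-h$. Since relative entropy is at most the $\chi^2$-divergence,
\begin{equation}\label{eq:rate}
\sum_iq_i\log(Nq_i)\le\langle h,\Cov(A)^{-1}h\rangle\le\kappa\|h\|^2/\nu .
\end{equation}
We call $h$ a \emph{force}. For balanced parameters, the matrix then follows the closed equation \cite{ACH}
\begin{equation}\label{eq:flow}
\dot A=-\Theta_A[\nabla C(A)-h]-L\lambda A,\qquad\Theta_A[X]=JJ^*X=\sum_{\ell=1}^L(AA^T)^{\frac{L-\ell}L}X(A^TA)^{\frac{\ell-1}L}.
\end{equation}
The operator $\Theta_A$ is diagonal in the singular bases of $A$ and vanishes on the normal space. On the tangent space it is at least $a^{2-2/L}$, where $a$ is the smallest nonzero singular value of $A$. The equation is smooth on each manifold of fixed rank. By uniqueness, a solution of \eqref{eq:flow} of constant rank, obeying the two bounds above, is realized by a reweighted flow from any balanced factorization of its starting point.

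\section{Loss Landscape}\label{app:land}

Assumption \ref{ass} is in force in Sections \ref{app:land}--\ref{app:main}. A matrix is \emph{stable} if it is a local minimum of $C_\lambda$ among matrices of the same rank. This includes $0$. Its balanced factorizations are also called stable, and they are critical points of $\cL_\lambda$. The next lemma is a regularized form of standard facts \cite{BH,HLB}.

\begin{lem}\label{lem:stable}
If $A\ne0$ is stable, has smallest nonzero singular value $a$, and $\nabla^2C(A)\preceq\kappa$, then $\|\nabla C(A)\|_\op\le4\kappa a$. For least squares, the stable matrices of rank $k$ converge to $Y_k$ as $\lambda\to0$.
\end{lem}

\begin{proof}
Write the SVD as $A=\sum_ja_jp_jw_j^T$. The first order condition is
\begin{equation}\label{eq:first}
\nabla C(A)=-\lambda\sum_ja_j^{2/L-1}p_jw_j^T+G^\perp,\qquad P_AG^\perp=0 .
\end{equation}
Let $apw^T$ be the last component, and put $g=\lambda a^{2/L-1}$. The second order condition in $a$ gives $(1-2/L)g/a\le\kappa$, so $g\le3\kappa a$. If $G^\perp\neq0$, take normal unit vectors with $p'^TG^\perp w'=-\|G^\perp\|_\op$. Rotating $p,w$ towards $p',w'$ by an angle $\phi$ changes $C_\lambda$ by at most $a\phi^2(g-\|G^\perp\|_\op+\kappa a)+o(\phi^2)$. Hence
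\begin{equation}\label{eq:second}
\|G^\perp\|_\op\le g+\kappa a,
\end{equation}
which proves the first claim.

For least squares, \eqref{eq:first} gives $\langle A,\nabla C(A)\rangle\le0$, so stable matrices are bounded uniformly in $\lambda$. Also $\sigma_d(Y)\le a+\|A-Y\|_\op\le(1+4\kappa^2)a$. Every limit point thus has rank $k$ and satisfies the first and second order conditions for $C$ on that manifold. Pass to the variable $A\Sigma^{1/2}$, in which the Hessian is the identity. By \eqref{eq:first} with $\lambda=0$, the limit is a sum of $k$ singular components of $Y\Sigma^{1/2}$. By \eqref{eq:second} with $g=0$ and $\kappa=1$, these are the largest ones.
\end{proof}

\begin{lem}\label{lem:reduce}
Let $\cO$ be open. Suppose that $\cV(\theta,\cO)<b$ for every $\theta\in\cM_k$ that is stable or has $\|A_\theta-Y\|_\op\ge\rho$. Then $\cV(\cdot,\cO)\le b$ on $\cM_k$.
\end{lem}

\begin{proof}
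The set $\mathcal G=\{\cV(\cdot,\cO)<b\}$ is open, and it suffices to show that $f=\cV(\cdot,\mathcal G)$ vanishes on $\cM_k$. GF from any $\theta\in\cM_k$ accumulates at a critical point $\bar\theta\in\cM_k$, and $f(\theta)\le f(\bar\theta)$ by upper semicontinuity.

If $f\not\equiv0$, choose a critical point $\bar\theta$ of least loss among those with $f(\bar\theta)>0$. This is possible since there are finitely many critical values. As $\bar\theta\notin\mathcal G$, it is not stable and $\|A_{\bar\theta}-Y\|_\op<\rho$. There are thus arbitrarily close matrices of the same rank with smaller $C_\lambda$. By \eqref{eq:flow}, they can be reached in unit time with arbitrarily small forces. At these points $f=0$, by minimality of $\bar\theta$. Hence $f(\bar\theta)=0$, a contradiction.
\end{proof}

\section{Removing Small Singular Values}\label{app:kill}

Consider a piecewise smooth path of matrices of rank $k$, with $a=\sigma_k(A)$ bounded below independently of $\lambda$. Suppose that along it
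\begin{equation}\label{eq:good}
\|A-Y\|_\op\le\rho,\qquad a\le c\rho,\qquad\|P_A\nabla C(A)\|\le Ka .
\end{equation}
Run the path at speed $\|\dot A\|=a^{3-2/L}$. The required force $h=P_A\nabla C(A)+\Theta_A^{-1}[\dot A+L\lambda A]$ has norm at most $Ka$ for small $\lambda$. By \eqref{eq:rate}, the cost is at most
\begin{equation}\label{eq:path}
\frac K\nu\int a^{2/L-1}\|dA\| .
\end{equation}
We will also use \emph{short joins}. Take two matrices of rank $k$ with $\sigma_k\ge a$, at distance at most $a/4$. The rank $k$ truncated SVD of the segment between them is a smooth path of comparable length, with $\sigma_k\ge3a/4$.

\begin{lem}[Flip and slide]\label{lem:flip}
Let $\bar A$ be stable of rank $j$, and let $0<\sigma\le c\rho$. Suppose that $\|\bar A-Y\|_\op+\|\nabla C(\bar A)\|_\op\le K_0\sigma$, and that $\sigma_j(\bar A)\ge\sigma/K_0$ if $j\ge1$. Let $U,V$ have $m$ orthonormal columns, with $U^T\bar A=0$ and $\bar AV=0$. For small $\lambda$, every balanced $\theta$ with $A_\theta=\bar A+\sigma UV^T$ satisfies
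\[
\cV(\theta,B_j)\le K\sigma^{2/L}/\nu .
\]
Here $c,K$ depend only on $K_0,\kappa,m$.
\end{lem}

\begin{proof}
Let $G^\perp$ be the normal part of $\nabla C(\bar A)$, seen as a map between the orthogonal complements of the row and column spaces of $\bar A$. Choose $m$ orthonormal singular pairs, so that $G^\perp\bar v_i=g_i\bar u_i$ and $(G^\perp)^T\bar u_i=g_i\bar v_i$ with $g_i\ge0$.

\emph{Flip.} Both complements have dimension at least $m$. Since $d_{in}\ne d_{out}$, one has dimension larger than $m$, so its orthonormal $m$-frames form a connected set. In the other, we place the two frames in the same component by changing the sign of the pair $(\bar u_1,\bar v_1)$ if needed. We can then move $(U,V)$ to $(\bar U,\bar V)$ along a path whose length is bounded in terms of $m$. Along it, $A=\bar A+\sigma UV^T$ has $a\asymp\sigma$. By \eqref{eq:first},
\[
\|P_A\nabla C(A)\|\le\kappa\|A-\bar A\|+2\sqrt m\,\|G^\perp\|_\op+O(\lambda)\le K\sigma .
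\]
By \eqref{eq:path}, this stage costs at most $K\sigma^{2/L}/\nu$.

\emph{Slide.} Apply the force $h=\nabla C(A)-\nabla C(\bar A)-(A-\bar A)$, which has norm at most $(\kappa+1)\|A-\bar A\|$. By \eqref{eq:first}, equation \eqref{eq:flow} is solved by $A=\bar A+\sum_ia_i\bar u_i\bar v_i^T$, where
\[
\dot a_i=-La_i^{2-2/L}(g_i+a_i)-L\lambda a_i,\qquad a_i(0)=\sigma .
\]
Thus $a_i\to0$, and the flow enters $B_j$ in finite time. As $\dot a_i\le-La_i^{3-2/L}$,
\[
\int_0^\infty a_i^2\,dt\le\frac1L\int_0^\sigma a^{2/L-1}\,da=\frac{\sigma^{2/L}}2 .
\]
By \eqref{eq:rate}, this stage also costs at most $K\sigma^{2/L}/\nu$.
\end{proof}

\begin{prop}\label{prop:kill}
For least squares, let $\sigma_k\le c\rho$. For small $\lambda$, every stable $\theta$ of rank $k$ satisfies $\cV(\theta,B_{k-1})\le K\sigma_k^{2/L}/\nu$. The constants depend only on $\kappa$.
\end{prop}

\begin{proof}
For $x\in[0,1]$, put
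\[
A(x)=Y_{k-1}+\sigma_ku_kv_k^T\Sigma_x\Sigma^{-1/2},\qquad\Sigma_x=(1-x)I+x\Sigma/\|\Sigma^{1/2}v_k\| .
\]
Then $A(0)=Y_k$ and $A(1)=Y_{k-1}+\sigma_ku_kw^T$, where $w$ is a unit vector with $Y_{k-1}w=0$.

In the bases $(u_i)_{i\le k}$ and $(v_i)_{i\le k}$, the matrix $A(x)\Sigma^{1/2}$ compresses to $\mathrm{diag}(\sigma_1,\dots,\sigma_k)M$. Here $M$ is the identity except for its last row, which has norm at most $K$ and last entry at least $c$. So $\|M^{-1}\|_\op\le K$, and $A(x)$ has rank $k$ with $a\asymp\sigma_k$.

The gradient $G=\nabla C(Y_{k-1})=-\sum_{i\ge k}\sigma_iu_iv_i^T\Sigma^{1/2}$ satisfies $Y_{k-1}^TG=0$ and $GY_{k-1}^T=0$. Thus $A(x)^TG$ and $GA(x)^T$ have rank at most one, which gives $\|P_{A(x)}G\|\le2\|G\|_\op\le K\sigma_k$. Also $\|\nabla C(A(x))-G\|\le K\sigma_k$. Hence \eqref{eq:good} holds, and the path costs at most $K\sigma_k^{2/L}/\nu$.

Let $\bar A$ minimize $C_\lambda$ over ranks at most $k-1$. As $\lambda\to0$, we have $\bar A\to Y_{k-1}$, and $A_\theta\to Y_k$ by Lemma \ref{lem:stable}. Short joins of vanishing cost connect $A_\theta$ to $A(0)$, and $A(1)$ to a matrix as in Lemma \ref{lem:flip} with $m=1$ and $\sigma=\sigma_k$. That lemma concludes the proof.
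\end{proof}

\begin{prop}\label{prop:killgen}
For general losses, write $\mu=\sigma_{r+1}(Y)$, and suppose $\mu\le c\min\{\rho,\sigma_r(Y)\}$. For small $\lambda$, every stable $\theta$ with $\|A_\theta-Y\|\le K_1\mu$ satisfies $\cV(\theta,B_r)\le K\mu^{2/L}/\nu$. The constants depend only on $K_1,L,\kappa,d$.
\end{prop}

\begin{proof}
By convexity and Assumption \ref{ass}, every matrix $A$ satisfies
\begin{equation}\label{eq:growth}
C(A)-C(Y)\ge\min\{\|A-Y\|,\rho\}^2/2\kappa .
\end{equation}
Let $\bar A$ minimize $C_\lambda$ over ranks at most $r$. Comparing it with the truncated SVD of $Y$ gives $\|\bar A-Y\|\le K\mu$ for small $\lambda$. So $\bar A$ is stable of rank $r$.

We may assume that $A=A_\theta$ has rank $k>r$. Write $A=A_{(r)}+U\,\mathrm{diag}(a_i)V^T$, where $A_{(r)}$ is its truncated SVD. Lemma \ref{lem:stable} gives $\|A-Y\|\le\kappa\|\nabla C(A)\|\le K\sigma_k(A)$. In particular $\sigma_k(A)\ge c\,\sigma_d(Y)$.

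Let $\sigma$ be a large constant multiple of $\mu$. Replace each $a_i$ by $\max\{a_i,x\}$, for $x$ increasing from $\sigma_k(A)$ to $\sigma$. Along this path, $a=x$ and $\|\nabla C\|\le Kx$. By \eqref{eq:path}, it costs at most $K\sigma^{2/L}/\nu$, and it ends at $A_{(r)}+\sigma UV^T$.

We have $\|A_{(r)}-\bar A\|\le K\mu\le\sigma/8$, so the singular subspaces of these two matrices differ by $O(\mu/\sigma_r(Y))$. The endpoint is therefore within $\sigma/4$ of some $\bar A+\sigma U'V'^T$, with frames $U',V'$ orthogonal to $\bar A$. A short join and Lemma \ref{lem:flip} finish the proof.
\end{proof}

\section{Keeping Large Singular Values}\label{app:keep}

Let $C_k^*$ be the minimum of $C$ over ranks at most $k$. For a scale $\omega>0$, define the locally Lipschitz function
\[
\Phi_k(\theta)=\min_{\theta':\,\Rank A_{\theta'}\le k}\ \Bigl\{\omega^{2-2L}\bigl(C(A_{\theta'})-C_k^*\bigr)+\tfrac12\|\theta-\theta'\|^2\Bigr\}.
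\]
Let $\beta>0$ be a small constant depending only on $L$ and $\kappa$. In this section we suppose that
\begin{equation}\label{eq:scale}
\omega\,(\omega+\|Y\|_\op^{1/L})^{L-1}\le\beta\rho,
\end{equation}
and that either $k=d$, or the problem is least squares and $\sigma_{k+1}\le2\beta\omega^L$.

\begin{lem}[Drift inequality]\label{lem:drift}
Let $\theta$ be balanced, of rank at most $k$, with $\Phi_k(\theta)\le\beta^2\omega^2$. Let $\theta'$ be any minimizer and $\delta=\theta-\theta'$. Then $\|A_\theta-Y\|_\op+\|J_\theta\delta\|\le\rho/2$, and
\[
\langle J_\theta\delta,\nabla C(A_\theta)\rangle\ge c_1\bigl(\omega^{2L-2}\|\delta\|^2+\|J_\theta\delta\|^2\bigr),
\]
where $c_1\in(0,1]$ depends only on $L$ and $\kappa$. The set of such $\theta$ is compact and does not depend on $\lambda$.
\end{lem}

\begin{proof}
Dividing parameters by $\omega$, matrices by $\omega^L$ and $C$ by $\omega^{2L}$, we may take $\omega=1$. Write $A=A_\theta$, $A'=A_{\theta'}$ and $E=A-A'$. We have $\|\delta\|\le\sqrt2\beta$ and $C(A')-C_k^*\le\beta^2$.

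\emph{Step 1: a priori bounds.} We claim that
\begin{equation}\label{eq:smallgrad}
\|A'-Y\|_\op+\|\nabla C(A')\|_\op\le K\beta .
\end{equation}
For $k=d$, this follows from \eqref{eq:growth}. Otherwise, a rank one step from $A'$ lowers $C$ by $\|\nabla C(A')\|_\op^2/2\kappa$ or more. This quantity is thus at most $C(A')-C_{k+1}^*\le\beta^2+\sigma_{k+1}^2/2\le3\beta^2$. As $\nabla C(A')=(A'-Y)\Sigma$, the claim follows.

Pad all matrices with zeros to a common square size. Since $\theta$ is balanced, we can choose orthonormal bases in which every $W_\ell$ equals $S=\mathrm{diag}(s_1,s_2,\dots)$, with $s_1\ge s_2\ge\dots\ge0$. Then $\|E\|+\|J\delta\|\le K\beta(1+s_1)^{L-1}$. From $s_1^L\le\|A'\|_\op+\|E\|$ we get $s_1\le K(1+\|Y\|_\op^{1/L})$. This proves compactness. Together with \eqref{eq:scale}, it also proves the bound by $\rho/2$.

\emph{Step 2: the nonlinear remainder.} Put $m_{ij}=\max\{s_i,s_j\}$ and
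\[
M_p^2=\sum_{\ell,i,j}\max\{1,m_{ij}\}^{2p}\,\delta_{\ell,ij}^2,\qquad M=M_{L-1}.
\]
Then $M_0=\|\delta\|\le\min\{1,M\}$ and $\|S^a\delta_\ell S^b\|\le M_{a+b}$. H\"older's inequality gives $M_p\le M_0(M/M_0)^{p/(L-1)}$ for $p\le L-1$.

The remainder $Q=J\delta-E$ is a signed sum of at most $2^L$ products, each with $n\ge2$ factors $\delta_\ell$ and $L-n$ factors $S$. Split such a product into $n$ blocks $S^a\delta_\ell S^b$. Its nuclear norm is at most the product of their Frobenius norms, hence at most $M_0^n(M/M_0)^{(L-n)/(L-1)}\le MM_0$. Therefore
\begin{equation}\label{eq:Q}
\|Q\|_*\le2^LMM_0 .
\end{equation}

\emph{Step 3: bounding $M$.} For any matrix $X$, replacing $(W'_\ell,W'_{\ell+1})$ by $(e^{xX}W'_\ell,W'_{\ell+1}e^{-xX})$ preserves $A'$. Minimality of $\theta'$ thus gives $\delta_\ell W_\ell'^T=W_{\ell+1}'^T\delta_{\ell+1}$. Substituting $W'_\ell=S-\delta_\ell$, we obtain
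\[
s_j\delta_{\ell,ij}-s_i\delta_{\ell+1,ij}=H_{\ell,ij},\qquad H_\ell:=\delta_\ell\delta_\ell^T-\delta_{\ell+1}^T\delta_{\ell+1}.
\]
We also have $(J\delta)_{ij}=\sum_\ell s_i^{L-\ell}s_j^{\ell-1}\delta_{\ell,ij}$.

For $a,b\in[0,1]$ with $\max\{a,b\}=1$, consider the linear map
\[
x\in\mathbb R^L\ \mapsto\ \Bigl((bx_\ell-ax_{\ell+1})_{\ell<L},\ \sum_\ell a^{L-\ell}b^{\ell-1}x_\ell\Bigr).
\]
It is injective. Indeed, if its first $L-1$ coordinates vanish, then $x$ is a multiple of $(a^{L-\ell}b^{\ell-1})_\ell$, and the last coordinate vanishes only for the zero multiple. By compactness, its inverse is bounded in terms of $L$. Taking $(a,b)=(s_i,s_j)/m_{ij}$ when $m_{ij}>0$ yields
\[
m_{ij}^{L-1}|\delta_{\ell,ij}|\le K\Bigl(|(J\delta)_{ij}|+m_{ij}^{L-2}\sum_{\ell'}|H_{\ell',ij}|\Bigr).
\]
Each $H_\ell$ is symmetric, and $\|S^{L-2}H_\ell\|\le2MM_0$. Summing squares gives $M\le M_0+K\|J\delta\|+KMM_0$. For small $\beta$, the last term is absorbed. With $\mathcal D=\|\delta\|+\|J\delta\|$, we get $M\le K\mathcal D$, and \eqref{eq:Q} becomes
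\[
\|Q\|_*\le K\mathcal D\|\delta\|\le K\min\{\mathcal D^2,\beta\mathcal D\}.
\]

\emph{Step 4: conclusion.} Since $\theta$ is itself a competitor in $\Phi_k(\theta)$, we have $C(A)-C(A')\ge\|\delta\|^2/2$. Strong convexity between $A$ and $A'$ gives
\[
\langle E,\nabla C(A)\rangle\ge\tfrac12\|\delta\|^2+\tfrac1{2\kappa}\|E\|^2\ge c\,\mathcal D^2 .
\]
On the other hand, by \eqref{eq:smallgrad},
\[
|\langle Q,\nabla C(A)\rangle|\le\|Q\|_*\|\nabla C(A')\|_\op+\kappa\|Q\|\,\|E\|\le K\beta\,\mathcal D^2 .
\]
As $J\delta=E+Q$, the inequality follows for small $\beta$.
\end{proof}

For $\theta$ as in the lemma,
\begin{equation}\label{eq:crit}
\delta=0\iff\nabla\cL_0(\theta)=0,\qquad\text{and in that case}\quad\Phi_k(\theta)=\omega^{2-2L}\bigl(C(A_\theta)-C_k^*\bigr).
\end{equation}
One direction is the drift inequality. For the other, if $\nabla\cL_0(\theta)\ne0$, then a short piece of unregularized GF gives a better competitor than $\theta$.

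Set $\gamma=c_1/2\kappa\nu$.

\begin{lem}\label{lem:cross}
For each $x\in(0,\beta^2\omega^2]$ there is $b>0$ with the following property. Take $\lambda$, then $z$, then $\eta$ small enough. SGD started in $B_k(z)\cap\{\Phi_k\le x/4\}$ reaches $\{\Phi_k\ge x\}$ within $e^{b/\eta}$ steps with probability at most $e^{-\gamma x/4\eta}$.
\end{lem}

\begin{proof}
The values of $\Phi_k$ in \eqref{eq:crit} form a finite set. Choose disjoint closed intervals $I_1<\dots<I_m$ in $(x/4,x)$ that avoid it and have total length at least $x/2$. By compactness, $\|\delta\|$ is bounded below, independently of $\lambda$, on the balanced points of rank at most $k$ with $\Phi_k\in\bigcup_jI_j$.

Using $\theta'$ as a competitor at the next iterate gives
\[
\Phi_k(\theta^+)\le\Phi_k(\theta)-\eta\langle J\delta,\nabla C(A)+\xi_i(A)\rangle-\eta\lambda\langle\delta,\theta\rangle+O(\eta^2).
\]
By Lemma \ref{lem:drift}, $|\gamma\langle J\delta,\xi_i\rangle|\le1$ near those balanced points. As $e^y\le1+y+y^2$ for $|y|\le1$,
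\[
\log\mathbb E\,e^{\gamma(\Phi_k(\theta^+)-\Phi_k(\theta))/\eta}\le-\gamma\langle J\delta,\nabla C(A)\rangle+\kappa\nu\gamma^2\|J\delta\|^2+\gamma\lambda\|\delta\|\|\theta\|+O(\eta).
\]
At the balanced points, the first two terms sum to at most $-\gamma c_1\omega^{2L-2}\|\delta\|^2$. For small $\lambda$, the sum of the first three terms is thus bounded above by a negative constant. The pairs $(\theta,\theta')$ with $\theta'$ a minimizer form a closed set, so this remains true on $B_k(z)$ for small $z$. Hence $e^{\gamma\Phi_k/\eta}$ is a supermartingale while $\Phi_k\in I_j$.

Each step changes $\Phi_k$ by $O(\eta)$. A path from $x/4$ to $x$ therefore crosses $I_1,\dots,I_m$ in order. Here a crossing of $I_j$ starts within $O(\eta)$ of its lower end, and stays in $I_j$ until it leaves through the upper end. Given the past, a crossing starts at a specified time with probability at most $e^{-\gamma|I_j|/\eta+O(1)}$, by the maximal inequality. A union bound over the $m$ starting times gives $e^{mb/\eta-\gamma x/2\eta+O(1)}$. Take $b=\gamma x/8m$.
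\end{proof}

\section{Proofs of the Main Results}\label{app:main}

Given an admissible $\tau$, define $x_0$ and $\omega$ by
\[
x_0=\beta^2\omega^2/2=16\tau/\gamma\nu .
\]
Then $\omega^2\asymp\tau$, and \eqref{eq:scale} holds if the admissibility constant is small enough. Put $t^*=e^{2\tau/\nu\eta}$.

\subsection{Proof of Theorem \ref{thm:law}}

Let $r=\#\{j:\sigma_j>2\beta\omega^L\}$, so that Section \ref{app:keep} applies to every $k\ge r$. The function $\Phi_k$ vanishes only where $A_\theta=Y_k$. By compactness and Lemma \ref{lem:drift}, there is $x_1\in(0,x_0]$ such that, for small $\lambda$ and $z$, all $k\ge r$ and $\theta\in B_k(z)$ satisfy
\begin{align}
\Phi_k(\theta)\le x_0&\ \Longrightarrow\ \|A_\theta-Y\|_\op<3\rho/4,\label{eq:i0}\\
\Phi_k(\theta)\le x_1&\ \Longrightarrow\ \|A_\theta-Y_k\|\le\epsilon\ \text{ and }\ \theta\notin B_{k-1}.\label{eq:i1}
\end{align}
The last part uses $z_0\le\lambda$, with $B_{-1}=\emptyset$. Let $\cO_k=B_k(z)\cap\{\Phi_k<x_1/4\}$. Let $t_1=e^{b/\eta}$, where $b<\tau/2\nu$ is small enough for Lemma \ref{lem:cross} with $x\in\{x_0,x_1\}$ and all $k\ge r$.

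\emph{Start.} For small $\lambda$, regularized GF follows unregularized GF until $\cL_\lambda-C(Y)$ is as small as we wish. Afterwards its loss decreases and it approaches $\cM_d$. Since $\Phi_d(\theta)\le\omega^{2-2L}(C(A_\theta)-C(Y))$, it enters $\cO_d$. W.h.p. SGD does so too, within $O(1/\eta)$ steps.

\emph{Survival.} Fix $k\ge r$. For $j<r$, the balanced factorizations of $Y_j$ are critical for $\cL_0$, and $C_j^*-C_k^*\ge\sigma_r^2/2>2\beta^2\omega^{2L}$. By \eqref{eq:crit}, they have $\Phi_k>\beta^2\omega^2$. By Lemmas \ref{lem:stable} and \ref{lem:drift}, for small $\lambda$ the open set
\[
\cO_r\cup\dots\cup\cO_k\cup\{\Phi_k>x_0\}
\]
therefore contains every point of $\cM_k$ that is stable or has $\|A_\theta-Y\|_\op\ge\rho$. By Lemmas \ref{lem:reduce} and \ref{lem:steer}, SGD from $\cO_k$ returns to this set within $t_1$ steps, except with doubly exponentially small probability. By Lemma \ref{lem:cross}, it returns to $\cO_r\cup\dots\cup\cO_k$ within $t_1$ steps and without reaching $\Phi_k\ge x_0$, except with probability $2e^{-4\tau/\nu\eta}$.

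Take a union bound over $t^*$ returns. W.h.p., from the first visit until time $t^*$, SGD visits $\bigcup_{k\ge r}\cO_k$ at least once every $t_1$ steps, and $\|A_{\theta_t}-Y\|_\op<3\rho/4$ throughout. By \eqref{eq:i1} and absorption,
\begin{equation}\label{eq:lower}
T_j\ge t^*-t_1\qquad\text{for all }j\le r .
\end{equation}

\emph{Removal.} Let $K_2$ be a large constant, and let $K_2\sigma_k^{2/L}\le\tau$. By Proposition \ref{prop:kill} and Lemma \ref{lem:reduce}, the set $B_{k-1}\cup\{\|A_\theta-Y\|_\op>3\rho/4\}$ can be reached from all of $\cM_k$ with $\cV\le\tau/6\nu$. By Lemma \ref{lem:steer}, SGD reaches it from $B_k$ within $e^{\tau/2\nu\eta}$ steps, and we have just excluded its second part. Applying this to the ranks $d,d-1,\dots,k$ in turn gives, w.h.p.,
\begin{equation}\label{eq:upper}
T_k<t(\tau)-t_1\qquad\text{whenever }K_2\sigma_k^{2/L}\le\tau .
\end{equation}

\emph{Conclusion.} For the first statement, use \eqref{eq:lower} with $\tau=c\sigma_k^{2/L}$, for which $r\ge k$. Then use \eqref{eq:upper} with $\tau=K_2\sigma_k^{2/L}$, after decreasing the admissibility constant.

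For the second statement, consider the first visit to $\bigcup_{k\ge r}\cO_k$ from time $t(\tau)-t_1$ on, say to $\cO_k$. W.h.p. it occurs by time $t(\tau)$. Since $k\ge r$, we have $c\sigma_{k+1}^{2/L}\le\tau$. By \eqref{eq:i1} and \eqref{eq:upper}, we have $\tau<K_2\sigma_k^{2/L}$. Lemma \ref{lem:cross} with $x=x_1$, applied at this stopping time, shows that w.h.p. $\Phi_k<x_1$ at time $t(\tau)$. We conclude by \eqref{eq:i1}. \qed

\subsection{Proof of Corollary \ref{cor:stat}}

The matrix $(Y-A^*)\Sigma^{1/2}$ has independent $\mathcal N(0,\nu/N)$ entries. Almost surely, the $\sigma_j$ are thus positive and distinct. We have $\xi_i(A)=((A-A^*)x_i-\zeta_i)x_i^T-\nabla C(A)$. Let $\rho$ be a small multiple of $(\log N)^{-1/2}$. With probability $1-o(1)$, uniformly over $\|A-Y\|_\op\le\rho$, we have $\max_i\|\xi_i(A)\|=O(\sqrt{\log N})$, and $\Cov(A)$ is within $o(1)$ of the map $X\mapsto\nu X\Sigma$. So Assumption \ref{ass} holds, and $\tau=K\bar\sigma^{2/L}$ is admissible for large $N$.

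By the standard tail bound for Gaussian matrices, $\|(Y-A^*)\Sigma^{1/2}\|_\op\le3\bar\sigma$, except with probability $e^{-(d_{in}+d_{out})/2}$. Then $\sigma_{r^*+1}\le3\bar\sigma$. For $\tau\ge K\bar\sigma^{2/L}$ with $K$ large, the index $k$ of Theorem \ref{thm:law} has $\sigma_k>3\bar\sigma$, so $k\le r^*$.

For $\tau=K\bar\sigma^{2/L}$, we also have $\sigma_{k+1}=O(\bar\sigma)$. Thus $Y_k-A^*$ has rank at most $2r^*$ and operator norm $O(\bar\sigma)$. Taking $\epsilon=\bar\sigma$ gives the error bound. Finally, in the stated window, $\sigma_{r^*}\ge\sigma_{r^*}(A^*)/\sqrt\kappa-3\bar\sigma>\sigma_{k+1}$, so $k=r^*$. \qed

\subsection{Proof of Theorem \ref{thm:convex}}

We use only $\Phi=\Phi_d$. Write $\mu=\sigma_{r+1}(Y)$. By the hypothesis on $\tau$, the ratios $\mu/\omega^L$ and $\omega^L/\sigma_r(Y)$ are as small as we wish.

Let $\theta$ be a balanced critical point of $\cL_0$ with $\Phi(\theta)\le x_0$. Put $A=A_\theta$ and $e=\|A-Y\|$. By \eqref{eq:crit} and \eqref{eq:growth}, $e\le K\omega^L$. Let $P,P'$ project onto the orthogonal complements of the column and row spaces of $A$. Criticality means $\nabla C(A)=P\,\nabla C(A)P'$, so
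\[
e^2/\kappa\le\langle\nabla C(A),A-Y\rangle\le\kappa e\,\|PYP'\| .
\]
The truncated SVD of $Y$ satisfies $Y_{(r)}=YY_{(r)}^+Y$, hence $PY_{(r)}P'=P(Y-A)Y_{(r)}^+(Y-A)P'$. It follows that
\[
e\le\kappa^2\bigl(\sqrt d\,\mu+e^2/\sigma_r(Y)\bigr),
\]
and therefore $e\le2\kappa^2\sqrt d\,\mu$. By compactness, for small $\lambda$ every balanced critical point of $\cL_\lambda$ with $\Phi\le x_0$ lies in
\[
\cO=B_d(z)\cap\{\|A_\theta-Y\|<3\kappa^2\sqrt d\,\mu\}.
\]
For small $\lambda$ and $z$, this set is contained in $\{\Phi<x_0/4\}$ and disjoint from $B_{r-1}$.

The start and survival arguments above now apply with the single return set $\cO$. W.h.p., from its first visit until time $t^*$, SGD keeps $\Phi<x_0$ and visits $\cO$ at least once every $t_1$ steps. In particular $T_r>t(\tau)$. By Proposition \ref{prop:killgen} and Lemmas \ref{lem:reduce} and \ref{lem:steer}, SGD reaches $B_r\cup\{\Phi>x_0\}$ within $\exp(K\mu^{2/L}/\nu\eta)$ further steps. Hence $\theta_{t(\tau)}\in B_r\setminus B_{r-1}$.

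For the error bound, GF from any balanced point with $\Phi\le x_0$ eventually enters $\{\Phi>x_0\}$ or $\{\cL_\lambda<C(Y)+K\mu^2\}$, since it accumulates at a critical point. By compactness, this happens within a bounded time $T$ and with a uniform margin, also from nearby points. W.h.p. SGD follows GF during the $T/\eta$ steps before $t(\tau)$. The first alternative is excluded, and the loss decreases along GF. So $C(A_{\theta_{t(\tau)}})\le C(Y)+2K\mu^2$, and \eqref{eq:growth} concludes the proof. \qed

\section{Proof of Theorem \ref{thm:mc}}\label{app:mc}

Write $r=r^*$ and $\Delta=A-A^*$. Constants may now depend on everything except $n$ and $\eta$. Up to an additive constant, $C(A)=\frac12\|P_I\Delta-Z\|^2$, where $Z$ is the averaged noise, supported on $I$. Let $Z^\perp$ be its component orthogonal to $P_I\cT$. Since $|I|>\dim\cT$, the central limit theorem gives, with probability $1-o(1)$,
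\[
\frac1{n\log n}\le\|Z^\perp\|^2\le\|Z\|^2\le\frac{\log n}n .
\]
With probability $1-o(1)$, the empirical variance of each observed entry is also bounded below. Near $A^*$, the $\xi_i$ are then bounded and supported on $I$, and $\Cov\succeq c$ on the matrices supported on $I$. So small forces supported on $I$ are available, at cost rate $K\|h\|^2$.

\paragraph{A Lyapunov function.} Let $\mathcal U$ be a small fixed compact neighborhood of the balanced factorizations of $A^*$. On $\mathcal U$, define the smooth function
\[
\Psi=\tfrac12\langle e,\Theta_\cT^{-1}e\rangle+\tfrac12F,\qquad e=P_\cT\Delta,\quad F=F_r,\quad\Theta_\cT=P_\cT JJ^*|_\cT .
\]
Let $\theta\in\mathcal U$ be balanced, and let $A_{(r)}$ be the truncated SVD of $A$. Then $\frac12J\nabla F=A-A_{(r)}=\Delta-e+O(\|\Delta\|^2)$, and this matrix has norm at most $F^{L/2}$. Moreover, $\Theta_A$ commutes with $P_{A_{(r)}}=P_\cT+O(\|\Delta\|)$, so $\Theta_A\Theta_\cT^{-1}e=e+O(\|\Delta\|^2)$. Hence
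\[
X:=J\nabla\Psi=\Delta+O(\|\Delta\|^2).
\]
Put $\mu=\|P_IX\|$. The injectivity of $P_I$ on $\cT$ gives
\begin{equation}\label{eq:inj}
\|\Delta\|\le K(\mu+F^{L/2}),\qquad c\|\Delta\|^2\le\Psi\le K(\mu^2+F).
\end{equation}
It also gives a bounded matrix $w$, supported on $I$ and smooth in $\theta$, with $P_\cT w=L\Theta_\cT^{-1}A^*$. Since $J\theta=LA$,
\[
\langle\nabla\Psi,\theta\rangle=F+\langle e,w\rangle+O(\|e\|^2)=F+\langle X,w\rangle+O(F^{L/2}+\|\Delta\|^2).
\]
Along the flow with a force $h$ supported on $I$, Young's inequality then yields
\begin{align*}
-\dot\Psi&=\langle P_IX,\ P_I\Delta+\lambda w-Z-h\rangle+\lambda F+O\bigl(\lambda F^{L/2}+\lambda\|\Delta\|^2\bigr)\\
&\ge\tfrac12\mu^2+\tfrac34\lambda F-KF^{2L}-K\|\lambda w-Z-h\|^2 .
\end{align*}
Let $x_0=c\lambda^{1/(2L-1)}$ and $\mathcal E=\{\theta\in\mathcal U:\Psi\le x_0\}$. By \eqref{eq:inj}, the balanced points of $\mathcal E$ stay away from $\partial\mathcal U$. They satisfy
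\begin{equation}\label{eq:psi}
-\dot\Psi\ge\tfrac14\mu^2+c\lambda\Psi-K\|\lambda w-Z-h\|^2 .
\end{equation}
The bounds on $a$ give
\[
\|\lambda w-Z\|^2\le\frac{K\log n}n=o(\lambda x_0),\qquad n^{-1/2L}=o(x_0).
\]
In particular, balanced points with $\|\Delta\|\le n^{-1/4}$ have $\Psi=o(x_0)$.

\paragraph{The window.} In one step, $\Psi$ changes by $\eta\dot\Psi-\eta\langle P_IX,\xi_i\rangle+O(\eta^2)$, where $\dot\Psi$ is taken with $h=0$. By Hoeffding's lemma and \eqref{eq:psi}, there is a constant $\gamma>0$ such that $e^{\gamma\Psi/\eta}$ is a supermartingale while $x_0/2\le\Psi\le x_0$. The inequality is strict at balanced points, so it holds on $B_d(z)$ for small $z$ and $\eta$. The crossing argument of Lemma \ref{lem:cross} shows that SGD stays in $\mathcal E$ for $e^{\gamma x_0/4\eta}$ steps, with probability tending to $1$. During this time, $\theta_t\notin B_{r-1}$ and $\|\Delta\|=O(\sqrt{x_0})$. This covers the end of the window, since $n^{-b_2}=o(x_0)$.

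Now apply the force $h=\lambda w-Z$ from any balanced point of $\mathcal E$. By \eqref{eq:psi}, $\dot\Psi\le-c\lambda\Psi$. The threshold $z_0$ is at least a fixed power of $\lambda$, so the flow enters $B_r$ within time $K\log n/\lambda$. The cost is at most $Kn^{a-1}\log^2n=o(n^{-b_1})$. Lemma \ref{lem:steer}, with $k=d$ and target $B_r\cup\mathcal E^c$, shows that SGD enters $B_r$ before the window starts.

\paragraph{The rank-overestimating minimum.} By \eqref{eq:psi}, the balanced part of $\mathcal E$ is invariant under GF. A minimizer $\hat\theta$ of $\cL_\lambda$ on this compact set is therefore a critical point. By \eqref{eq:psi} again, it satisfies $\mu^2+\lambda\Psi\le K\log n/n$. Thus $\Psi=o(x_0)$, and $\|\Delta\|\le n^{-1/4}$ by \eqref{eq:inj}. On balanced points, $\Psi$ is a continuous function of $A$. So $A_{\hat\theta}$ is a local minimum of $C_\lambda$, and $\hat\theta$ is a local minimum of $\cL_\lambda$.

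Its rank is at least $r$, and it remains to exclude rank $r$. The balanced factorizations of $A^*+Z$ lie in $\mathcal E$. Any $A$ of rank $r$ near $A^*$ has $\Delta=e+O(\|\Delta\|^2)$, and hence
\begin{gather*}
C_\lambda(A)-C_\lambda(A^*+Z)\ge\tfrac12\|P_I\Delta-Z\|^2-K\lambda\|\Delta\|-K\lambda\|Z\|^{2/L},\\
\|P_I\Delta-Z\|\ge\max\bigl\{c\|\Delta\|-\|Z\|,\ \|Z^\perp\|-K\|\Delta\|^2\bigr\}.
\end{gather*}
Since $a>1-1/L$, we have $\lambda\|Z\|^{2/L}=o(\|Z^\perp\|^2)$ and $\lambda=o(\|Z\|)$. Use the first term of the maximum if $c\|\Delta\|\ge2\|Z\|$, and the second otherwise. In both cases $C_\lambda(A)>C_\lambda(A^*+Z)$, so $\Rank A_{\hat\theta}>r$. \qed

\end{document}
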